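\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\LARGE \bf Resilient Leader-Follower Consensus with Arbitrarily Placed Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known graph conditions for resilient consensus tracking depend on where the leaders are placed. We ask how sparse a network of $n$ agents can be if every set of $\ell$ agents must be able to lead it against an $F$-local adversary that may also corrupt leaders. For $F\geq1$ and $2F+1\leq\ell\leq n/2$, we show that the least possible maximum in-degree is $\Theta(F(n/\ell)^{F/(F+1)})$. The lower bound holds for every deterministic protocol, and the upper bound is attained by the W-MSR algorithm on a circulant digraph. Once $n/\ell$ is large in terms of $F$, the two bounds differ by a factor $1+O(\log(F+1)/F)$. For fixed $F$ and $\ell=2F+1$ we find the exact leading constant. In contrast, the standard sufficient condition of strong $(2F+1)$-robustness costs in-degree $\Theta(F(n/\ell)^{2F/(2F+1)})$.
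\end{abstract}

\section{Introduction}

The W-MSR algorithm \cite{LeBlanc2013} protects a consensus network by letting each agent discard up to $F$ high and $F$ low values. Usevitch and Panagou \cite{Usevitch2018} showed that it also lets the network track a reference held by a set of leaders, provided that the graph is strongly $(2F+1)$-robust \cite{Mitra2019} with respect to that set. For trusted leaders they gave a weaker condition called TLF robustness. They also observed that leaders cannot simply be placed anywhere, even in a $(2F+1)$-robust graph. Their remedy is to keep the leaders together: a $k$-circulant graph works if $2F+1$ leaders lie within a window of $k$ consecutive agents. A designer cannot always arrange this, since the leaders may be whichever agents happen to learn the reference. This raises two questions. How far can the window be widened? How many in-neighbors does an agent need if the leaders may be anywhere?

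Later work extends the tracking result to time-varying graphs \cite{Usevitch2020} and gives a necessary and sufficient condition for a given leader set \cite{Yuan2024}. That condition parallels the one for certified propagation in resilient broadcast \cite{Tseng2015}, where conditions with threshold $2F+1$ are known to lose up to a factor of two in $F$ \cite{Ichimura2010,Litsas2013}. Sparsest maximally robust graphs for leaderless consensus are constructed in \cite{Lee2025}. In bootstrap percolation with threshold $r$ and degree $d$, the scale $n/d^{r/(r-1)}$ is known to govern random seed sets in random graphs \cite{Janson2012} and to bound the smallest seed sets in strong expanders \cite{Coja2015}. These results do not cover every seed set and have no adversary. To our knowledge, neither question above has been answered.

This paper makes three contributions. First, we show that with $k\geq50F$ suitably chosen offsets, a circulant digraph allows a window of order $k^{1+1/F}$ in place of $k$. No choice of offsets allows a window longer than $k^{1+1/F}$. Second, we determine the maximum in-degree needed for every set of $\ell\leq n/2$ leaders to work. The answer is exact up to an absolute constant, and up to a factor $1+O(\log(F+1)/F)$ when $n/\ell$ is large in terms of $F$. To this accuracy, and with untrusted leaders, no deterministic protocol on any digraph does better than W-MSR on a circulant. The same analysis shows that TLF robustness loses nothing to this accuracy, whereas strong $(2F+1)$-robustness loses a power of $n/\ell$. Finally, for fixed $F$ and the smallest possible number $\ell=2F+1$ of untrusted leaders, we show that the optimal in-degree is $(1+o(1))((F+1)n^F)^{1/(F+1)}$.

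We rely on several earlier ideas. The impossibility argument adapts the local pair cuts of Pelc and Peleg \cite{Pelc2005}, and the counting uses de Caen's bound on Tur\'an numbers \cite{deCaen1983}. Alon, Bukh, and Sudakov \cite{Alon2009} used Singer's construction \cite{Singer1938} to find small subsets of cyclic groups that contain a translate of every $r$-element set. Our offsets are built from such sets.

Section \ref{sec:prob} states the problem, and Section \ref{sec:lower} proves the general lower bound. Section \ref{sec:circ} contains the constructions, Section \ref{sec:ex} gives a numerical example, and Section \ref{sec:concl} concludes.

\section{Notation and Problem Formulation}
\label{sec:prob}

Let $\D=(\V,\E)$ be a digraph on $n$ agents without self-loops. The in-neighbors of agent $i$ form the set $\V_i=\{j:(j,i)\in\E\}$, and the \emph{in-degree} of $\D$ is $\max_i|\V_i|$. Undirected graphs are treated as symmetric digraphs. A \emph{circulant digraph} with offset set $S\subseteq\Z_n\setminus\{0\}$ has $\V=\Z_n$ and edges $(i,i+s)$ for $s\in S$. Its in-degree is $|S|$. It is \emph{$k$-circulant} if $S=\{1,\ldots,k\}$. Throughout, $F\geq1$ and $n\geq2F+2$. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

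A set $B\subseteq\V$ is \emph{$r$-reachable} if $|\V_i\setminus B|\geq r$ for some $i\in B$. The digraph is \emph{strongly $r$-robust} with respect to $\Le$ if every nonempty $B\subseteq\V\setminus\Le$ is $r$-reachable. It is \emph{TLF robust} with respect to $\Le$ if every such $B$ is $(2F+1)$-reachable or contains an agent with at least $F+1$ in-neighbors in $\Le$.

\subsection{Problem Definition}

We use the model of \cite{Usevitch2018}. The leaders form a set $\Le$, the misbehaving agents form a set $\A$ that may meet $\Le$, and the normal agents are $\N=\V\setminus(\Le\cup\A)$. The set $\A$ is \emph{$F$-local}: $|\V_i\cap\A|\leq F$ for all $i\in\N$. Misbehaving agents may send anything. Leaders outside $\A$ hold and send a real reference value, which is eventually constant.

Under W-MSR, a normal agent $i$ discards the $F$ largest received values that are strictly above $x_i[t]$, or all of them if there are fewer than $F$. It treats the values strictly below $x_i[t]$ symmetrically. Its next state $x_i[t+1]$ is a convex combination of $x_i[t]$ and the retained values, with every weight at least a constant $\alpha\in(0,1)$.

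\begin{define}
An algorithm \emph{achieves tracking} for $(\D,\Le)$ if all normal states converge to the final reference value, for all initial states, all eventually constant references, all $F$-local $\A$, and all behavior of $\A$. It achieves tracking \emph{with trusted leaders} if this holds whenever $\A\cap\Le=\emptyset$.
\end{define}

Given $\ell<n$, we seek the least in-degree of a digraph that meets one of the requirements below for \emph{every} $\Le$ of size $\ell$. Each requirement is assigned two parameters $r$ and $m$.

\begin{center}
\small
\begin{tabular}{llcc}
\hline
 & Requirement & $r$ & $m$\\
\hline
R1 & W-MSR achieves tracking & $F+1$ & $\lceil\ell/2\rceil$\\
R2 & R1 with trusted leaders & $F+1$ & $\ell$\\
R3 & TLF robustness & $F+1$ & $\ell$\\
R4 & Strong $(2F+1)$-robustness & $2F+1$ & $\ell$\\
\hline
\end{tabular}
\end{center}

We assume $m\geq r$. This means $\ell\geq2F+1$ for R1 and R4, and $\ell\geq F+1$ for R2 and R3. In each case the answer will be close to
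\begin{equation}
\Psi=\left(n^{r-1}\Big/\binom{m-1}{r-1}\right)^{1/r}.
\end{equation}
We have $(m/r)^{r-1}\leq\binom{m-1}{r-1}\leq m^{r-1}/(r-1)!$ and $(r-1)!\geq(r/e)^r/r\geq(r/4)^r$. Therefore
\begin{equation}
\label{eq:psi}
\frac r4\left(\frac nm\right)^{1-1/r}\leq\Psi\leq r\left(\frac nm\right)^{1-1/r}.
\end{equation}

Two lemmas reduce tracking to combinatorics. The first is the sufficient half of the known condition \cite{Yuan2024,Tseng2015}. We include a proof for completeness.

\begin{lemma}
\label{lem:suff}
Fix an $F$-local set $\A$. Suppose that every nonempty $B\subseteq\N$ contains an agent with at least $F+1$ in-neighbors outside $\A\cup B$. Then under W-MSR all normal states converge to the final reference value.
\end{lemma}

\begin{proof}
Shift the states so that the final reference is $0$, and consider only times after it is reached. Let $M[t]$ be the largest of $0$ and the normal states. A normal agent receives at most $F$ values above $M[t]$ and discards them all, so $M[t]$ is nonincreasing.

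Repeated use of the hypothesis orders $\N$ as $i_1,\ldots,i_N$, so that $i_j$ has $F+1$ in-neighbors in $(\Le\setminus\A)\cup\{i_1,\ldots,i_{j-1}\}$. Fix $t_0$. We show by induction on $j$ that
\[
x_{i_j}[t]\leq(1-\alpha^j)M[t_0]\quad\text{for all }t\geq t_0+j.
\]
At time $t-1$, those $F+1$ in-neighbors have values at most $y=(1-\alpha^{j-1})M[t_0]$. Either the value of $i_j$ is itself at most $y$, or $i_j$ retains one of theirs. Hence $x_{i_j}[t]\leq\alpha y+(1-\alpha)M[t_0]$, as claimed.

It follows that $M[t_0+N]\leq(1-\alpha^N)M[t_0]$, so $M[t]\to0$. The minimum is treated in the same way.
\end{proof}

In particular R4 implies R1 and R3 implies R2, as shown in \cite{Usevitch2018}.

The second lemma is not limited to W-MSR. By a \emph{protocol} we mean any deterministic rule by which agents compute states and send messages along $\E$. Agents may store and relay messages and may know $\D$ and $\Le$, but only leaders are told the reference.

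\begin{lemma}
\label{lem:split}
Suppose that $\Le\neq\V$ is the disjoint union of $\Le_0$ and $\Le_1$, and that every agent outside $\Le$ has at most $F$ in-neighbors in each part. Then no protocol achieves tracking for $(\D,\Le)$.
\end{lemma}

\begin{proof}
Run the protocol with the agents of $\Le_j$ acting as if the reference were $j$. This is a valid execution with reference $0$ and $\A=\Le_1$. It is also a valid execution with reference $1$ and $\A=\Le_0$. An agent outside $\Le$ is normal in both and cannot converge to both values.
\end{proof}

\subsection{Insufficiency of Sparse $k$-Circulant Graphs}
\label{sec:kcirc}

Consider a $k$-circulant digraph with $k\leq(2F-1)n/\ell$. Place the leaders at $\lfloor jn/\ell\rfloor$ for $0\leq j<\ell$, and split them by the parity of $j$. Each set $\V_i$ contains at most $\lceil k\ell/n\rceil\leq2F-1$ leaders. Their indices are cyclically consecutive, so at most $F$ of them have the same parity, and Lemma \ref{lem:split} applies. A $k$-circulant digraph therefore needs $k>(2F-1)n/\ell$ to meet R1 for every placement.

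\section{A Lower Bound for All Networks}
\label{sec:lower}

We use the following theorem of de Caen \cite{deCaen1983}. Let $2\leq r\leq m\leq y$, and consider a family of $r$-subsets of a set of size $y$. If every $m$-subset contains a member of the family, then the size of the family is at least
\begin{equation}
\label{eq:decaen}
\frac{y-m+1}{y-r+1}\binom yr\Big/\binom{m-1}{r-1}.
\end{equation}

\begin{theorem}
\label{thm:lower}
Fix one of R1--R4, and let $\ell<n$ and $m\geq r$. A digraph that meets the requirement for every $\Le$ of size $\ell$ has in-degree at least $(1-\ell/n)\Psi$. For R1 this remains true if W-MSR is replaced by any protocol.
\end{theorem}

\begin{proof}
Suppose that the in-degree is $d<(1-\ell/n)\Psi$. Call a set $X$ \emph{sparse} if $|\V_i\cap X|<r$ for all $i\in\V$. We claim that every $Y\subseteq\V$ of size $y\geq n-\ell+m$ contains a sparse set of size $m$.

The number of $r$-subsets of $Y$ that lie in some $\V_i$ is at most
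\[
\sum_{i\in\V}\binom{|\V_i\cap Y|}{r}\leq n\left(\frac dy\right)^r\binom yr.
\]
If the claim fails, this number is at least \eqref{eq:decaen}. Then
\[
d^r\geq\frac{y^{r-1}(y-m)}{n\binom{m-1}{r-1}}\geq\frac{(n-\ell)^r}{n\binom{m-1}{r-1}}=\left(1-\frac\ell n\right)^r\Psi^r,
\]
which is a contradiction.

For R1, take a sparse set of size $m$ and shrink it to a set $\Le_0$ of size $\lfloor\ell/2\rfloor$. The set $\V\setminus\Le_0$ has size $n-\ell+m$, so it contains a sparse set $\Le_1$ of size $m$. By Lemma \ref{lem:split}, no protocol works for $\Le=\Le_0\cup\Le_1$.

In the other cases let $\Le$ be a sparse set of size $m=\ell$. For R2, take $\A=\emptyset$, reference $0$, and all normal states equal to $1$. Every normal agent discards all leader values and stays at $1$. Thus R2 fails, and so does R3. For R4, the set $\V\setminus\Le$ is not $(2F+1)$-reachable.
\end{proof}

\section{Matching Constructions from Circulant Graphs}
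\label{sec:circ}

The offsets $1,\ldots,2F+1$ carry the reference around the ring once it has reached $2F+1$ consecutive agents. This is the mechanism of \cite{Usevitch2018}. We add further offsets so that scattered leaders always reach such a group.

\begin{define}
A set $X$ of agents in a circulant digraph is \emph{$r$-visible} if there are $2F+1$ consecutive agents, each of which belongs to $X$ or has at least $r$ in-neighbors in $X$.
\end{define}

Visibility is preserved when $X$ is enlarged or offsets are added. Part (a) of the next lemma is the reason that untrusted leaders need only the threshold $r=F+1$.

\begin{lemma}
\label{lem:visible}
Let $\D$ be a circulant digraph whose offsets include $1,\ldots,2F+1$.
\begin{itemize}
\item[(a)] If every partition of $\Le$ into two parts, possibly empty, has an $(F+1)$-visible part, then R1 holds.
\item[(b)] If $\Le$ is $(F+1)$-visible, then R3 and R2 hold.
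\item[(c)] If $\Le$ is $(2F+1)$-visible, then R4 holds.
\end{itemize}
\end{lemma}

\begin{proof}
A nonempty set $B$ that avoids $2F+1$ consecutive agents is $(2F+1)$-reachable. Indeed, the first member of $B$ after those agents has all of its $2F+1$ predecessors outside $B$. If instead $B\subseteq\V\setminus\Le$ meets the consecutive agents that witness the $r$-visibility of a set $X\subseteq\Le$, then some $i\in B$ has $r$ in-neighbors in $X$. Taking $X=\Le$ proves (b) and (c).

For (a), fix an $F$-local $\A$ and a nonempty $B\subseteq\N$. Let $X$ be an $(F+1)$-visible set among $\Le\cap\A$ and $\Le\setminus\A$. If $B$ is $(2F+1)$-reachable, then by $F$-locality one of its agents has $F+1$ in-neighbors outside $\A\cup B$. Otherwise some $i\in B$ has $F+1$ in-neighbors in $X$. Since $i$ is normal, these cannot all misbehave. Hence $X=\Le\setminus\A$, and they lie outside $\A\cup B$. Lemma \ref{lem:suff} now applies.
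\end{proof}

\begin{define}
A set $P\subseteq\Z_p$ is a \emph{$(b,r)$-pattern} if for all $x_1,\ldots,x_b\in\Z_p$, not necessarily distinct, there is a $t\in\Z_p$ with $t-x_j\in P$ for at least $r$ indices $j$.
\end{define}

\begin{lemma}
\label{lem:offsets}
Let $P\subseteq\Z_p$ be a $(b,r)$-pattern, and let $h,a\geq1$ be integers. For every $n$ there is a circulant digraph with at most
\[
(h+2F)(a+1)|P|+2F+1
\]
offsets, including $1,\ldots,2F+1$, in which any $b$ agents that lie among at most $hap$ consecutive agents form an $r$-visible set.
\end{lemma}

\begin{proof}
Let $J$ be the set of integers $j\in[-ap,p)$ whose residue modulo $p$ lies in $P$, so that $|J|=(a+1)|P|$. Take as offsets $1,\ldots,2F+1$ and the nonzero residues modulo $n$ of
\[
hj+s,\qquad j\in J,\quad -h<s\leq2F.
\]
Let $X$ be the set of $b$ agents. After a rotation, its members are integers in $[0,hap)$. There is a $t\in[0,p)$ such that $t-\lfloor x/h\rfloor\in J$ for at least $r$ members $x\in X$. For each such $x$ and each $0\leq i\leq2F$,
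\[
(ht+i)-x=h\bigl(t-\lfloor x/h\rfloor\bigr)+\bigl(i-(x\bmod h)\bigr)
\]
has the form above. Hence agent $ht+i$ belongs to $X$ or has all of these $x$ as in-neighbors.
\end{proof}

The basic patterns are Singer's difference sets \cite{Singer1938}, used as in \cite{Alon2009}.

\begin{lemma}
\label{lem:singer}
Let $q$ be prime, $r\geq2$, and $v=1+q+\cdots+q^r$, so that $v\leq2q^r$. There is an $(r,r)$-pattern $D\subseteq\Z_v$ with $|D|=(v-1)/q$.
\end{lemma}

\begin{proof}
Let $\gamma$ generate the multiplicative group of $\mathbb F_{q^{r+1}}$, and let $\phi:\mathbb F_{q^{r+1}}\to\mathbb F_q$ be a nonzero linear map. Put $D=\{j:\phi(\gamma^j)=0\}$. This set is well defined modulo $v$ because $\gamma^v\in\mathbb F_q$. It has $(q^r-1)/(q-1)=(v-1)/q$ elements. The $r$ linear equations $\phi(z\gamma^{-x_j})=0$ have a nonzero solution $z=\gamma^t$, since the field has dimension $r+1$ over $\mathbb F_q$.
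\end{proof}

\subsection{Leaders Within a Window}

\begin{theorem}
\label{thm:window}
The following hold for all $F\geq1$ and $n\geq2F+2$.
\begin{itemize}
\item[(a)] Let $r\geq2$ and $w\geq1$ be integers. There is a circulant digraph with at most $50Fw^{1-1/r}$ offsets, including $1,\ldots,2F+1$, in which any $r$ agents among at most $(2F+1)w$ consecutive agents form an $r$-visible set. For $r=F+1$, W-MSR achieves tracking whenever such a window contains $2F+1$ leaders.
\item[(b)] In any circulant digraph with $k$ offsets, every set $Y$ of more than $\max\{k^{1+1/F},2F\}$ agents contains a set $\Le$ of size $2F+1$ for which no protocol achieves tracking.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $y=(w/2)^{1/r}$. If $y\geq2$, Bertrand's postulate gives a prime $q\in(y/2,y]$. Take $P=D$ and $p=v\leq w$ from Lemma \ref{lem:singer}, and let $a=\lceil w/v\rceil$. Then
\[
(a+1)|P|\leq(w+2v)/q\leq6w/y.
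\]
If $y<2$, take $p=1$, $P=\{0\}$, and $a=w$, so that again $(a+1)|P|\leq6w/y$. In both cases $ap\geq w$ and $6w/y\leq9w^{1-1/r}$. Lemma \ref{lem:offsets} with $h=2F+1$ gives at most
\[
9(4F+1)w^{1-1/r}+2F+1\leq50Fw^{1-1/r}
\]
offsets. If a window contains $2F+1$ leaders, then every partition of $\Le$ in two puts $F+1$ of them in the same part. Lemma \ref{lem:visible}(a) therefore gives tracking when $r=F+1$.

For (b), fix $x\in Y$. It has $k$ out-neighbors, each of which has $k-1$ other in-neighbors. Hence at most $k\binom{k-1}{F}$ sets of size $F+1$ contain $x$ and have a common out-neighbor. This is less than $\binom{|Y|-1}{F}$. For $k\leq F$ the count is zero, and for $k>F$ we have
\[
\binom{|Y|-1}{F}\Big/\binom{k-1}{F}\geq\left(\frac{|Y|}{k}\right)^F>k.
\]
So some $\Le_0\subseteq Y$ of size $F+1$ has no common out-neighbor. Let $\Le_1$ consist of any $F$ other agents of $Y$, and apply Lemma \ref{lem:split}.
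\end{proof}

Given a budget of $k\geq50F$ offsets, take $w=\lfloor(k/(50F))^{1+1/F}\rfloor$ in part (a). The window then has length at least $k^{1+1/F}/2500$. Thus for $n>k^{1+1/F}$ the longest possible window has length $\Theta(k^{1+1/F})$.

\subsection{Leaders Anywhere in the Network}

Among $m$ agents, some $r$ always lie close together, so Theorem \ref{thm:window} will give the correct order for arbitrary placements. To approach the constant in Theorem \ref{thm:lower}, we use a window with more than $r$ leaders and exploit the choice among them. A random pattern of bounded size does this.

\begin{lemma}
\label{lem:random}
Let $2\leq r\leq b\leq r^2$. There are an integer $u$ and a $(b,r)$-pattern $R\subseteq\Z_u$ with
\[
u\left(|R|/u\right)^r\leq6r^{12}\Big/\binom br.
\]
\end{lemma}

\begin{proof}
Let $\delta=b^{-r}$, $\beta=\binom br\delta^r\leq1$, and $u=\lceil r^{12}/\beta\rceil$. Then $u\leq2r^{12}b^{r^2}$, so $\ln u\leq(13+2r^2)\ln r\leq2r^3$. Put each residue in $R$ independently with probability $\delta$.

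Fix $x_1,\ldots,x_b$, and call $t$ \emph{good} if $t-x_j\in R$ for at least $r$ indices. If the $x_j$ are distinct, then $t$ is good with probability at least $\beta(1-\delta)^b\geq\beta/2$. If two of them coincide, then some $r$ indices involve at most $r-1$ residues, and the probability is at least $\delta^{r-1}\geq\beta$.

A greedy choice gives at least $u/b^2$ values of $t$ whose sets $\{t-x_1,\ldots,t-x_b\}$ are pairwise disjoint. These values are good independently. The probability that $R$ is not a pattern is therefore at most
\[
u^b\exp\left(-\frac{u\beta}{2b^2}\right)\leq\exp\left(2r^5-\frac{r^8}{2}\right)<\frac1{r+1}.
\]
By Markov's inequality, $|R|\leq(1+1/r)\delta u$ with probability at least $1/(r+1)$. Some pattern $R$ thus satisfies this bound, and then $u(|R|/u)^r\leq e\,u\delta^r\leq2e\,r^{12}/\binom br$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Fix one of R1--R4, and let $\ell<n$ and $m\geq r$. There is a circulant digraph on $n$ agents with in-degree at most $400\Psi$ that meets the requirement for every $\Le$ of size $\ell$. If $n/\ell$ exceeds a constant depending only on $F$, there is one with in-degree at most $(2r)^{15/r}\Psi$.
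\end{theorem}

\begin{proof}
By Lemma \ref{lem:visible}, it suffices to include the offsets $1,\ldots,2F+1$ and make every set of $m$ agents $r$-visible. For R1 this uses the fact that one of the two parts of $\Le$ has at least $\lceil\ell/2\rceil$ members.

We will use the following observation, which follows by averaging over the $n$ rotations of a window. If $b\leq m$ and $W\geq bn/m$, then every set of $m$ agents has $b$ members among at most $W$ consecutive agents.

For the first bound, apply Theorem \ref{thm:window}(a) with $w=\lceil n/m\rceil\leq2n/m$. Since $r\leq2F+1$, the observation applies with $b=r$. By \eqref{eq:psi}, the number of offsets is at most $100F(n/m)^{1-1/r}\leq400\Psi$.

For the second bound, set
\[
b=\min\{m,r^2\},\qquad h=2Fr,\qquad w=\left\lceil\frac{bn}{mh}\right\rceil.
\]
Take $R\subseteq\Z_u$ from Lemma \ref{lem:random}. The numbers $b$, $h$, and $u$ are bounded in terms of $F$, while $w\to\infty$ as $n/\ell\to\infty$. Let $q$ be the largest prime for which the number $v$ of Lemma \ref{lem:singer} satisfies $uv\leq w/r$, and put $p=uv$. The ratio of consecutive primes tends to $1$. For large $n/\ell$ we therefore have
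\begin{equation}
\label{eq:large}
\frac w{2r}\leq p\leq\frac wr,\qquad(hw)^{r-1}\leq2\left(\frac{bn}m\right)^{r-1}.
\end{equation}

Regard $R$ as a subset of $\{0,\ldots,u-1\}$, and define
\[
P=\{i+uj:i\in R,\ j\in D\}\subseteq\Z_p.
\]
We check that $P$ is a $(b,r)$-pattern. Given $b$ integers, choose $t_1$ so that $r$ of them satisfy $t_1-x=i_x-uy_x$ with $i_x\in R$ and $y_x\in\Z$. Then choose $t_2$ so that $t_2-y_x\in D$ modulo $v$ for these $r$ integers. The number $t=t_1+ut_2$ has the required property.

The density $\rho=|P|/p$ is at most $|R|/(uq)$. Lemma \ref{lem:random}, the bound $v\leq2q^r$, and \eqref{eq:large} give
\begin{equation}
\label{eq:rho}
w\rho^r\leq2rp\rho^r\leq\frac{24r^{13}}{\binom br}\leq\frac{24r^{13}}{\binom{b-1}{r-1}}.
\end{equation}
We also have
\begin{equation}
\label{eq:binom}
\frac{(b/m)^{r-1}}{\binom{b-1}{r-1}}\leq\frac2{\binom{m-1}{r-1}}.
\end{equation}
This is clear for $b=m$. For $b=r^2$ it follows from $\prod_{i=1}^{r-1}(1-i/r^2)\geq1/2$.

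Apply Lemma \ref{lem:offsets} with $a=\lceil w/p\rceil$. Since $hap\geq bn/m$, every set of $m$ agents is $r$-visible. There are at most $k+2F+1$ offsets, where
\[
k=(h+2F)(a+1)p\rho\leq\left(1+\frac1r\right)\left(1+\frac2r\right)hw\rho.
\]
Using $h\leq2r^2$ and \eqref{eq:large}--\eqref{eq:binom}, we obtain
\begin{align*}
k^r&\leq e^3\,h\,(hw)^{r-1}\,w\rho^r\\
&\leq192e^3r^{15}\Psi^r<2^{12}r^{15}\Psi^r.
\end{align*}
Finally, $\Psi\to\infty$ as $n/\ell\to\infty$ by \eqref{eq:psi}. Hence $k+2F+1\leq(2r)^{15/r}\Psi$ for large $n/\ell$.
\end{proof}

Note that $(2r)^{15/r}=1+O((\log r)/r)$. For $\ell\leq n/2$, Theorems \ref{thm:lower} and \ref{thm:upper} show that the optimal in-degree is
\begin{align*}
&\Theta\bigl(F(n/\ell)^{F/(F+1)}\bigr)&&\text{for R1, R2, and R3,}\\
&\Theta\bigl(F(n/\ell)^{2F/(2F+1)}\bigr)&&\text{for R4.}
\end{align*}
The same orders hold for undirected circulant graphs, since adding the negative of each offset preserves visibility and at most doubles the degree. They also hold if $\A$ is limited to $F$ agents in total, because the lower bound for R2 uses no misbehaving agent.

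\subsection{The Smallest Leader Sets}

Lemma \ref{lem:split} shows that $2F$ untrusted leaders never suffice. With $2F+1$ leaders we can find the leading constant for every $F$. Here $\Psi=n^{F/(F+1)}$ for R1, so the next theorem also shows that the term of order $(\log r)/r$ in Theorem \ref{thm:upper} cannot be removed.

\begin{theorem}
\label{thm:exact}
Let $d_0=((F+1)n^F)^{1/(F+1)}$. If some protocol achieves tracking on $\D$ for every $\Le$ of size $2F+1$, then $\D$ has in-degree at least $d_0$. For fixed $F$ and $n\to\infty$, there are digraphs of in-degree $(1+o(1))d_0$ on which W-MSR does so. They can be taken circulant when $n=(F+1)(1+q+\cdots+q^{F+1})$ for a prime $q$.
\end{theorem}

\begin{proof}
Let $r=F+1$.

\emph{Lower bound.} Suppose that a set $\Le_0$ of size $r$ has at most $F$ common out-neighbors. Choose a set $\Le_1$ of size $F$ that contains them and is disjoint from $\Le_0$. Lemma \ref{lem:split} then rules out tracking. Hence every set of size $r$ has at least $r$ common out-neighbors, and the in-degree $d$ satisfies
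\[
r\binom nr\leq n\binom dr\leq n\left(\frac dn\right)^r\binom nr.
\]
This gives $d\geq d_0$.

\emph{Construction.} Let $q$ be the largest prime with $rv\leq n$, where $v$ and $D$ are as in Lemma \ref{lem:singer}. Translates of $D$ are also patterns, so we may assume $0\notin D$. For $F=1$ we arrange the stronger property
\begin{equation}
\label{eq:skew}
D\cap(-D)=\emptyset.
\end{equation}
The translate $D+t$ has this property if $-2t\notin D+D$. Such a $t$ exists because $v=q^2+q+1$ is odd and $|D+D|\leq(q+1)(q+2)/2<v$.

For $F=1$ let $T=\{1,2\}$. For $F\geq2$ let $s=\lceil\sqrt v\rceil$ and
\[
T=\bigl(\{0,1,\ldots,s\}\cup\{s,2s,\ldots,s^2\}\bigr)+\{0,1\}
\]
modulo $v$. Every residue has the form $js-i$ with $1\leq j\leq s$ and $0\leq i<s$. For $F\geq2$ and any $x,x'\in\Z_v$, there is consequently a $c$ with
\begin{equation}
\label{eq:T}
\{c,c+1\}-\{x,x'\}\subseteq T.
\end{equation}
In both cases $\{1,2\}\subseteq T$ and $|T|=o(|D|)$.

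Divide the agents into classes $K_c$, $c\in\Z_v$. Agent $i$ with $0\leq i<rv$ joins $K_{i\bmod v}$. Each of the other $n-rv=o(v)$ agents joins an independent, uniformly random class. Write $x\to c$ if $c-x\in D\cup T$. Whenever $x\to c$, put an edge from every agent of $K_x$ to every other agent of $K_c$. This digraph is circulant when $n=rv$.

For each $c$, the number of randomly placed agents in the classes $x\to c$ is binomial with mean $o(|D|)$. Since $\log v=o(|D|)$, the Chernoff bound and a union bound give a placement in which all of these numbers are $o(|D|)$. The in-degree is then $(1+o(1))rq^{r-1}$. This equals $(1+o(1))d_0$ because $n=(1+o(1))rq^r$.

\emph{Tracking.} Let $|\Le|=2F+1$, and suppose that an $F$-local $\A$ and a nonempty $B\subseteq\N$ violate the hypothesis of Lemma \ref{lem:suff}. Put $I=\V\setminus(\A\cup B)$. Each agent of $B$ has at most $F$ in-neighbors in $\A$ and at most $F$ in $I$. Call a set \emph{pure} if it lies within $\A$ or within $I$. Call $c\in\Z_v$ \emph{clear} if $K_c\cap B=\emptyset$. We have two rules.
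\begin{itemize}
\item[(i)] If a pure set of $r$ agents lies in classes $x$ with $x\to c$, then $c$ is clear.
\item[(ii)] If $x\neq x'$ are clear, $x\to c$, and $x'\to c$, then $c$ is clear.
\end{itemize}
Rule (ii) holds because two classes contain at least $2r>2F$ agents. By (ii) and $\{1,2\}\subseteq T$, two consecutive clear residues would make every residue clear. Since $B\neq\emptyset$, no two consecutive residues are clear.

The set $\Le$ contains a pure set $X$ of size $r$. The pattern property of $D$ and rule (i) give a clear residue $y$, and $K_y\cap X=\emptyset$ because $0\notin D$. Some pure set of size $r$ meets $K_y$. Indeed, either an agent of $K_y$ can replace a member of $X$ without destroying purity, or $K_y$ is itself pure. Applying the pattern property to this set gives a second clear residue $y'\neq y$.

For $F\geq2$, rule (ii) and \eqref{eq:T} now give two consecutive clear residues, which is a contradiction.

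Let $F=1$. If $K_c$ contained a pure pair, then $c+1$ and $c+2$ would be clear by (i). So every clear class consists of one agent of $\A$ and one agent of $I$. For clear $x\neq x'$, choose $c(x,x')\in(x+D)\cap(x'+D)$. This residue is clear and differs from $x$ and $x'$. Its agent in $I$ has two misbehaving in-neighbors, so it is not normal and must be a leader. The residues
\[
z_1=c(y,y'),\qquad z_2=c(z_1,y),\qquad z_3=c(z_1,z_2)
\]
are distinct, so their classes contain all three leaders. This forces $c(z_2,z_3)=z_1$. Both $z_1-z_2$ and $z_2-z_1$ then lie in $D$, contrary to \eqref{eq:skew}.
\end{proof}

\section{Numerical Example}
\label{sec:ex}

Let $F=1$ and $q=101$, so that $v=10303$ and $n=2v=20606$. Suppose that any three agents must be able to serve as untrusted leaders.

A $k$-circulant digraph needs $k\geq6869$ by Section \ref{sec:kcirc}. A digraph that is strongly $3$-robust with respect to every triple needs in-degree at least $752$ by Theorem \ref{thm:lower}. The circulant digraph of Theorem \ref{thm:exact} achieves tracking under W-MSR with in-degree at most $2(|D|+|T|)=208$. No protocol on any digraph works with in-degree below $204$, because $\sqrt{2n}>203$.

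\section{Conclusion}
\label{sec:concl}

We have determined, up to absolute constants, the in-degree that resilient tracking requires when $\ell\leq n/2$ leaders may be placed anywhere. Circulant digraphs running W-MSR attain it, while strong $(2F+1)$-robustness overstates it by a power of $n/\ell$. Our results leave open the exact leading constant for fixed $F$ and $\ell>2F+1$, as well as the leading constants for undirected graphs. We have not tried to optimize the speed of convergence.

\end{document}
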